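# Exact conditions on the index levels for optimality of the Gittins rule in bandits with multiple plays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the β-discounted bandit problem with $n$ independent projects, bounded nonnegative rewards and $m$ plays per period, $2\le m<n$. The levels of a project are the values taken by the running minimum of its Gittins index. Pandelis and Teneketzis showed that the Gittins rule is optimal when the levels of different projects are separated by a factor $1/(1-\beta)$. We give a weaker condition that is necessary and sufficient for the rule, however ties are broken, to be optimal for all bandits with the given levels. It applies to deterministic and to stochastic projects. We also find the sharp separation factor when each play lowers the level with conditional probability at most $p$. This factor is $1/(1-\beta)$ for $p=1$ and is less than $2m/(m+1)$ for $p\le1-\beta$. Both results are applied to the scheduling of parallel queues.

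**Key words:** Multi-armed bandits, multiple plays, Gittins index

## 1 Introduction

In a multi-armed bandit problem, independent projects compete for processors. An operated project earns a reward and changes state, an idle project stays as it is, and rewards are discounted by $\beta\in(0,1)$. With one processor it is optimal to operate a project of largest Gittins index (Gittins (1979)). The proofs of Mandelbaum (1986) and Weber (1992) rest on the running minimum of the index, whose values we call the *levels* of the project.

With $m\ge2$ processors, operating the $m$ projects of largest index need not be optimal. Pandelis and Teneketzis (1999), building on Ishikida (1992), obtained optimality under the following condition, imposed on every sample path.

**(R1)** If $x>y$ are levels of different projects, then $(1-\beta)x\ge y$.

Their theorem also needs the proviso that no two projects share a positive level (see Example 2). They showed that separation is not necessary and asked for a necessary and sufficient condition.

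To our knowledge, (R1) has not been weakened for general projects. Glazebrook and Wilkinson (2000) constructed index-based policies that are nearly optimal for small discount rates. Agnetis and Lidbetter (2020) found the worst-case ratio of an index rule for unreliable jobs on parallel machines. Exact optimality of priority rules is known in special scheduling models; see Kämpke (1989) and Cai et al. (2009).

We improve the theorem of Pandelis and Teneketzis in two ways, assuming bounded nonnegative rewards.

First, we find the weakest sufficient condition that, like (R1), involves only the levels. Under our condition (N) every Gittins rule is optimal. If (N) fails, some Gittins rule is not optimal for some bandit with the same levels (Theorems 1 and 2). Lower bounds on the time spent at each level can be included in the data. This answers their question for conditions on the levels. It does not characterize optimality for a single instance whose durations are known exactly.

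Second, suppose that each play lowers the level with conditional probability at most $p$. Then the factor $1/(1-\beta)$ in (R1) can be replaced by

$$1+\kappa,\qquad \kappa=\frac{\beta p\,[1-(1-p)^{m-1}]}{(1-\beta)\,[1-\beta(1-p)^m]},\tag{1}$$

and by nothing smaller (Theorem 3). For $m=2$, $\beta=0.99$ and $p=0.01$, the required factor falls from $100$ to less than $4/3$.

Section 2 treats deterministic projects and Section 3 stochastic ones. Section 4 applies the results to parallel queues, and Section 5 contains closing remarks.

## 2 The deterministic problem with multiple plays

### 2.1 Problem formulation

**Problem P1.** There are $n$ projects, and exactly $m$ of them are operated at each time $t=0,1,\dots$, where $2\le m<n$. If project $i$ is operated at time $t$ after $l$ earlier operations, it earns $\beta^tZ_i(l)$. The total reward is to be maximized.

Throughout the paper rewards are bounded and nonnegative. Any problem with bounded rewards can be put in this form by adding a constant. The index and the *envelope* of project $i$ are

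$$v_i(l)=\sup_{\tau>l}\frac{\sum_{s=l}^{\tau-1}\beta^sZ_i(s)}{\sum_{s=l}^{\tau-1}\beta^s},\qquad Y_i(l)=\min_{s\le l}v_i(s).\tag{2}$$

The levels are the values of $Y_i$. If $Z_i$ is nonincreasing, then $Z_i=v_i=Y_i$. A *Gittins rule* is any policy that always operates $m$ projects of largest index.

A *profile* $c=(c_1,\dots,c_n)$ consists of $n$ infinite, nonincreasing, nonnegative sequences. A bandit *has profile* $c$ if each $Y_i$ is obtained from $c_i$ by replacing every term with a finite, positive number of copies of it.

Suppose that each $c_i$ lists its values once, except that a last value, if there is one, is repeated forever. Then the bandits with profile $c$ are exactly those with the given levels. Listing a value several times imposes a lower bound on its duration.

### 2.2 Preliminaries

**Problem P2** is Problem P1 with rewards $Y_i$ in place of $Z_i$.

Let $V_1(\pi)$ and $V_2(\pi)$ be the rewards of a policy $\pi$ in the two problems. A *state* $\mathbf l=(l_1,\dots,l_n)$ counts the past operations of each project, and $Y_i(l_i)$ is the *head* of project $i$. A set of $m$ projects with largest heads is *greedy*, and so is a policy that always operates such a set. We write $e_A$ for the indicator vector of a set $A$, and $A+a$, $A-a$ for the addition and removal of an element.

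The following reduction is known (Ishikida (1992); Pandelis and Teneketzis (1999), Lemmas 1 and 2). We include a proof, in the manner of Weber (1992), to show that it is unaffected by ties.

**Lemma 1.** *Every policy satisfies $V_1(\pi)\le V_2(\pi)$. Every Gittins rule is greedy and satisfies $V_1(\pi)=V_2(\pi)$.*

*Proof.* Put

$$U_i(l)=\sup_{\tau\ge l}\sum_{s=l}^{\tau-1}\beta^{s-l}\,[Z_i(s)-Y_i(l)].$$

This is bounded and nonnegative, and it vanishes when $v_i(l)=Y_i(l)$. Since $v_i(l)\ge Y_i(l)$, the supremum may be restricted to $\tau>l$. Hence

$$U_i(l)=Z_i(l)-Y_i(l)+\beta U_i(l+1).\tag{3}$$

(If $Y_i(l+1)<Y_i(l)$, the continuation from $l+1$ has value zero under either charge.) Telescoping along the states $\mathbf l(t)$ visited by $\pi$, and using $U_i(0)=0$, gives

$$V_2(\pi)-V_1(\pi)=(1-\beta)\sum_t\beta^t\sum_{i\text{ idle at }t}U_i(l_i(t))\ge0.\tag{4}$$

Under a Gittins rule, let $\theta_t$ be the $(m+1)$th largest index at time $t$. It is nonincreasing, because the $n-m$ idle projects keep their indices. So every index at which a project was operated before time $t$ is at least $\theta_t$. It follows that at time $t$ the idle projects have $Y_i=v_i\le\theta_t$ and the operated ones have $Y_i\ge\theta_t$. Thus the rule is greedy and (4) vanishes. ∎

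It is convenient to regard each term of a reward sequence as a *job*, with an owner and a value. We use the same letter for a job and its value. A *$k$-schedule* of a set $X$ of jobs assigns times to some of them, with at most $k$ jobs, and at most one job of each owner, at any time. Let $W_k(X)$ be the supremum of the discounted reward over $k$-schedules.

We shall use the following fact.

**(F)** If all terms of an infinite reward sequence are at least $y$, then operating the project at an additional set $T$ of times raises its reward by at least $y\sum_{t\in T}\beta^t$.

To see this, subtract $y$ from every term and note that each term is now collected no later than before.

Suppose that $X$ consists of at least $k$ nonincreasing sequences, one per owner. Taking each owner's jobs in order is then best, and by (F) with $y=0$ no processor need be left idle. So $W_k(X)$ is the optimal reward of the corresponding bandit with $k$ processors.

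The next lemma is a case of the exchange property of assignment valuations (see Shapley (1962) and Murota (2016)). Its proof is the usual alternating path argument.

**Lemma 2.** *Let $R,S$ be sets of jobs, and let $x\notin R\cup S$ and $y\notin S$ be jobs. If every job of $R\setminus S$ has the same owner and value as $y$, then*

$$W_m(S+x)-W_m(S+y)\le W_m(R+x)-W_m(R).$$

*Proof.* Let $\mu$ and $\nu$ be finite schedules of $S+x$ and $R$. It suffices to find schedules of $S+y$ and $R+x$ with the same total reward. If $\mu$ does not use $x$, keep $\mu$ and $\nu$.

Otherwise view them as integer flows in the network

$$\text{job}\to(\text{owner},t)\to t\to\text{sink}.$$

The three kinds of arcs have capacities $1,1,m$, and each scheduled job supplies one unit. The difference $\mu-\nu$ has supply one at $x$. Hence there is a simple path from $x$ that follows arcs with $\mu>\nu$ forwards and arcs with $\mu<\nu$ backwards, and that ends at the sink or at a job $j$ used by $\nu$ but not by $\mu$.

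Subtract the signed unit flow along this path from $\mu$ and add it to $\nu$. On every arc the new flows lie between the old ones and have the same sum. So they are feasible and have the same total reward. The second is a schedule of $R+x$. The first uses only jobs of $S$ and possibly $j$. If $j\notin S$, replace $j$ by $y$. ∎

Now fix a profile $c$, a project $b$, and a value $y$ of $c_b$. To the pair $(b,y)$ we attach the following objects:

- $I$, the set of projects $i\ne b$ with $c_i(l)\ge y$ for all $l$;
- $J$, the set of projects $i\notin I+b$ with $c_i(0)\ge y$;
- for $a\in J$, the last term $x_a$ of $c_a$ that is at least $y$, regarded as a job of $a$;
- $D$, the set of all jobs $c_i(l)<y$ with $i\ne b$;
- $q=m-1-|I|$.

**Lemma 3.** *Let $R$ consist of $D$, infinitely many jobs of value $y$ owned by $b$, and, for each $i\in I$, an infinite nonincreasing sequence of jobs of value at least $y$. Let $x\ge y$ be a further job, owned by $a\ne b$ and at least as valuable as every job of $a$ in $R$.*

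*(i) If $a\in I$ or $q\le0$, then $W_m(R+x)-W_m(R)\le x-y$.*

*(ii) Otherwise $W_m(R)=K+W_q(D)$ and $W_m(R+x)=K+W_q(D+x)$, where $K$ is the reward from operating the projects of $I+b$ at all times.*

*Proof.* (i) Take any policy for $R+x$. If $a\in I$, use the same operating times for $R$. Each job of $a$ is replaced by its successor, and the decrements sum to at most $x-y$.

If $a\notin I$ and $q\le0$, then $|I+b|\ge m$. If $x$ is operated at all, some project of $I+b$ is idle at that time. Operate that project instead of $x$. By (F), the loss is at most $x-y$.

(ii) The right-hand sides are clearly lower bounds. Conversely, take a policy for $R$ or $R+x$ under which $k_t$ projects of $I+b$ are idle at time $t$. It operates $q+k_t$ jobs of other projects at that time, and at least $k_t$ of them lie in $D$, since $q\ge1$. Delete $k_t$ of these for every $t$, and operate $I+b$ at all times. By (F) the reward does not decrease, and the other jobs now form a $q$-schedule. ∎

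### 2.3 Optimality of the Gittins rule

Call the pair $(b,y)$ *contested* if $|I|+|J|\ge m$ and $q\ge1$. Our condition on the profile is the following.

**(N)** For every contested pair $(b,y)$ and every $a\in J$,

$$x_a-y\ \ge\ \beta\,[\,W_q(D+x_a)-W_q(D)\,].\tag{5}$$

Corollary 1 will show how to evaluate (5) without optimization when $m=2$ or when there are finitely many levels.

**Lemma 4.** *Consider a bandit with profile $c$, and a state whose $(m+1)$th largest head is $\theta$. Suppose that all jobs of P2 already used have value at least $\theta$, and that (5) holds for all contested pairs with $y\le\theta$. Then every greedy policy is optimal for P2 from this state.*

*Proof.* Let $Q^*(A)$ be the reward from operating $A$ and then continuing optimally. A greedy step uses jobs of value at least $\theta$ and does not increase $\theta$, so it preserves the hypotheses. It therefore suffices to show that every greedy set $A^*$ maximizes $Q^*$.

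Let $A\ne A^*$. Choose $b\in A\setminus A^*$ with the smallest head, say $y$, and any $a\in A^*\setminus A$, with head $x$. Put $C=A-b$. Then $x\ge\theta\ge y$, and all heads in $C$ are at least $y$.

Let $S$ be the set of jobs that remain after the heads of $C+a+b$ are removed. Every job of value below $y$ is in $S$. Identifying each term of $c$ with its first copy, we thus have $D\subset S$. Let $R$ consist of $D$, the jobs of $S$ owned by $I$, and infinitely many new copies of $y$. With $\Delta=W_m(R+x)-W_m(R)$, Lemma 2 gives

$$Q^*(C+a)-Q^*(C+b)=x-y-\beta[W_m(S+x)-W_m(S+y)]\ge x-y-\beta\Delta.$$

If $a\in I$ or $q\le0$, the right-hand side is nonnegative by Lemma 3(i). Otherwise $a\in J$ and $x\ge x_a$, and $(b,y)$ is contested because $A^*\subset I\cup J$. Lemma 3(ii) and (5) then give

$$\beta\Delta\le\beta(x-x_a)+\beta[W_q(D+x_a)-W_q(D)]\le x-y.$$

In either case, replacing $b$ by $a$ does not decrease $Q^*$. At most $m$ such replacements lead from $A$ to $A^*$. ∎

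**Theorem 1.** *A profile $c$ satisfies (N) if and only if every Gittins rule is optimal for every instance of P1 with profile $c$. If (N) fails, there is a counterexample with nonincreasing rewards in which ties are broken by a fixed order of the projects.*

*Proof.* Sufficiency follows from Lemma 1 and from Lemma 4 at the initial state.

Suppose that (5) fails for $(b,y)$ and $a$, and take $y$ to be the largest value of $c_b$ at which a failure occurs. We construct an instance in which a Gittins rule reaches a state where it is better to operate $b$ than $a$.

*Step 1: choice of projects.* Let $y'$ be the next larger value of $c_b$, or $\infty$ if there is none. Some project of $I\cup J$ has a value in $[y,y')$. Otherwise $y'$ would be finite, the pair $(b,y')$ would have the same $I,J,D,x_a$, and (5) would fail at $y'$ too.

Let $a^*$ minimize $x_i$ over $i\in J$. Since $|I|\le m-2$ and $|I|+|J|\ge m$, there is a set $A$ of $m$ projects with

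$$I\cup\{a,a^*\}\subset A\subset I\cup J.$$

Break ties by a fixed order that puts $J\setminus A$ first and $b$ last.

*Step 2: an auxiliary run.* Give the projects the rewards $c_i$, with two changes. Each $i\in A\cap J$ repeats the term $x_i$ forever on reaching it, and $b$ repeats $y$ forever on reaching it. Run the greedy policy.

The $m$ heads in $A$ are always at least $y$. So no job of value below $y$ is operated, and $b$ is never operated at head $y$. The projects outside $A$ are therefore operated finitely often, and from some time on the operated set is $A$.

By Step 1 there is a later time $T$ at which every $i\in A\cap J$ has reached the term $x_i$ and some head in $A$ is below $y'$. At time $T$ the head of $b$ is $y$, since $b$ would be operated if its head were at least $y'$. Likewise, every $i\in J\setminus A$ is at its first term below $y$, since with a head of at least $x_i\ge x_{a^*}$ it would be preferred to $a^*$.

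*Step 3: the instance.* Let each $i\in A\cap J$ pass to its terms below $y$ immediately after the job operated at time $T$. Let $b$ resume the sequence $c_b$ after $k$ copies of $y$. This instance has profile $c$ and nonincreasing rewards. The greedy policy is thus a Gittins rule, and it agrees with the auxiliary run through time $T$.

At time $T$, as $k\to\infty$, Lemma 3(ii) gives

$$Q^*(A)-Q^*(A-a+b)\longrightarrow x_a-y-\beta[W_q(D+x_a)-W_q(D)]<0.$$

So for large $k$ the rule is not optimal. ∎

**Corollary 1.** *(i) If $q=1$, as is the case for every contested pair when $m=2$, then (5) is equivalent to*

$$y\le(1-\beta)\Big(x_a+\sum_{t\ge1}\beta^td_t\Big),\tag{6}$$

*where $d_t$ is the $t$th largest value in $D$, counted with multiplicity.*

*(ii) If the profile has finitely many distinct values, then (N) is equivalent to the condition obtained by replacing each $W_q$ in (5) with the reward of any greedy policy on $q$ processors.*

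*(iii) If (R1) holds and no two projects share a positive level, then (N) holds.*

*Proof.* (i) We have $W_1(D)=\sum_{t\ge1}\beta^{t-1}d_t$ and $W_1(D+x_a)=x_a+\beta W_1(D)$.

(ii) We use induction upwards through the levels. It suffices to show that if (5) holds at all levels below that of a contested pair $(b,y)$, then greedy policies attain $W_q(D)$ and $W_q(D+x_a)$.

Take the rewards $c$, with $k$ extra copies of $y$ in $c_b$. Start $b$ at its first $y$, each project of $J$ at its first term below $y$, and the other projects at their beginnings. For $D+x_a$, start $a$ at $x_a$ instead. At most $|I|+2\le m$ heads are at least $y$, so $\theta<y$ and Lemma 4 applies.

During the first $k$ periods, it is greedy to operate $I+b$ and to follow a greedy $q$-processor policy on the other projects. Letting $k\to\infty$ and using Lemma 3(ii) proves the claim.

(iii) For a contested pair, $x_a>y>0$ and $W_q(D+x_a)-W_q(D)\le x_a$. So (5) follows from $(1-\beta)x_a\ge y$. ∎

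### 2.4 Discussion

Inequality (5) describes one situation. Several projects are about to fall below $y$ together, while a waiting project could stay at $y$ for a long time. Starting the waiting project one period early costs $x_a-y$ now, but it saves the job $x_a$ for a time when the other processors have poorer work. Theorem 1 says that these are the only situations that need to be tested.

Condition (R1) values the saved job as if the other processors would have nothing to do. For $m=2$ it keeps only the first term in (6).

*Example 1.* Take $m=2$ and three projects with levels $(6,1,0)$, $(5,3,0)$ and $(4,0)$, as in the first example of Pandelis and Teneketzis (1999). Condition (R1) holds for $\beta\le1/6$. The contested levels are $4$, $3$ and $1$, and (6) becomes

$$4\le(1-\beta)(5+3\beta+\beta^2),\qquad 3\le(1-\beta)(4+\beta),\qquad 1\le3(1-\beta).$$

The second inequality is the binding one. The Gittins rule is therefore optimal for all bandits with these levels exactly when $\beta\le(\sqrt{13}-3)/2\approx0.303$.

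*Example 2.* Take $m=2$ and three identical projects with rewards $s,1,0,0,\dots$, where $1-\beta<s<1$. The levels are $(s+\beta)/(1+\beta)$ and $0$, so (R1) holds literally. Every Gittins rule earns $(s+\beta)(2+\beta^2)$. Operating $\{1,2\},\{1,3\},\{2,3\}$ earns $\beta(1-\beta)(s+\beta-1)$ more.

Thus (R1) needs the proviso on shared levels. Condition (N) needs no such proviso, and it fails here because $x_a=y$.

## 3 The stochastic problem with multiple plays

### 3.1 Problem formulation

**Problem P1′.** Project $i$ has random rewards $Z_i(l)$, nonnegative and uniformly bounded, and a filtration $\mathcal F_i(l)$ describing what is known about it after $l$ operations. The projects, together with their filtrations, are independent. Put $\mathcal F(\mathbf l)=\bigvee_i\mathcal F_i(l_i)$. A policy chooses sets $A(t)$ of $m$ projects in such a way that

$$\{\mathbf l(t)=\mathbf l,\ A(t)=A\}\in\mathcal F(\mathbf l).$$

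The expected discounted reward is to be maximized.

In (2), the numerator and denominator are now conditional expectations given $\mathcal F_i(l)$, and the supremum is an essential supremum over stopping times. Thus $Y_i(l)$ is $\mathcal F_i(l)$-measurable. **Problem P2′** has the rewards $Y_i$.

Lemma 1 remains true for expected rewards (cf. Pandelis and Teneketzis (1999), (20) and (21)). Indeed, define $U_i(l)$ as the corresponding essential supremum. Then (3) holds after conditioning on $\mathcal F_i(l)$, and hence, by independence, on $\mathcal F(\mathbf l)$ whenever $l_i=l$. This gives (4) in expectation. The rest of the proof applies to each sample path.

### 3.2 Optimality of the Gittins rule

**Theorem 2.** *(i) Suppose that almost surely the envelopes have a profile satisfying (N), where the profile may depend on the sample path. Then every Gittins rule is optimal for P1′.*

*(ii) Let $c$ be a uniformly bounded random profile with independent components, and suppose that (N) fails with positive probability. Then there is an instance of P1′, having profile $c$ almost surely, for which some Gittins rule is not optimal.*

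*Proof.* (i) By Lemma 4, a greedy policy maximizes the envelope reward on almost every sample path. Now apply Lemma 1.

(ii) Repeat each term of each $c_i$ a random number of times. Take these counts to be independent of one another and of $c$, each with support $\{1,2,\dots\}$. Use the resulting sequences as rewards, and let $\mathcal F_i(0)$ reveal the whole of $Z_i$.

For each value of $c$ that violates (N), Theorem 1 supplies counts, a tie-breaking order, and a finite sequence of actions that improves on the rule when followed by it. Because of discounting, the strict improvement persists whenever a sufficiently large finite set of the counts is left unchanged. It therefore has positive conditional probability given $c$.

There are countably many pairs consisting of an order and a finite action sequence. For one such pair, the event of improvement has positive probability. This event lies in $\mathcal F(\mathbf 0)$, so deviating on it gives a better policy. ∎

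### 3.3 Optimality when the levels fall slowly

Theorem 2 asks for optimality on every sample path. Less separation is needed when it is unlikely that several projects fall together. Fix $0<p\le1$ and bounded sets $L_1,\dots,L_n\subset[0,\infty)$, each containing $0$. We consider the bandits that satisfy the following assumption.

**(H)** For all $i$ and $l$, almost surely $Y_i(l)\in L_i$ and $P\{Y_i(l+1)<Y_i(l)\mid\mathcal F_i(l)\}\le p$.

A project need not visit every point of $L_i$, and (H) does not restrict how the index moves above its running minimum. With $\kappa$ as in (1), the condition on the sets $L_i$ is as follows.

**(S)** If $y\in L_b$ and at least $m$ of the sets $L_i$, $i\ne b$, meet $[y,\infty)$, then no $L_i$ with $i\ne b$ meets $[y,(1+\kappa)y)$.

Rank the projects by their heads, breaking ties by a fixed order. Let $G(\mathbf l)$ be the random envelope reward from always operating the $m$ projects of highest rank, starting at $\mathbf l$. Put

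$$Q(\mathbf l,A)=\sum_{i\in A}Y_i(l_i)+\beta G(\mathbf l+e_A).$$

To compare two actions $C+a$ and $C+b$, run this greedy policy from $\mathbf l+e_C$. We call this the *reference run*, and we denote its states by $\mathbf s_t$ and its actions by $A_t$.

Place marks on $a_0=a$ and $b_0=b$. A mark on a project $i\notin A_t$ stays where it is. A mark on $i\in A_t$ moves to the project of highest rank at $\mathbf s_{t+1}$ among $i$ and the projects outside $A_t$. Let $a_t,b_t$ be the marked projects at time $t$, and let $x_t,y_t$ be their heads at $\mathbf s_t$. Both sequences of heads are nonincreasing, and marks that meet stay together.

**Lemma 5.** *On every sample path,*

$$Q(\mathbf l,C+a)-Q(\mathbf l,C+b)=(1-\beta)\sum_{t\ge0}\beta^t(x_t-y_t).\tag{7}$$

*Proof.* We claim that a greedy step takes $\mathbf s_t+e_{a_t}$ to $\mathbf s_{t+1}+e_{a_{t+1}}$, and that it earns $x_t-x_{t+1}$ less than the reference step.

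If $a_t\notin A_t$, advancing $a_t$ does not change the chosen set. If $a_t\in A_t$, the projects of $A_t-a_t$ still outrank all projects outside $A_t$, so the chosen set is $(A_t-a_t)+a_{t+1}$. The claim follows in both cases. Hence

$$x_0+\beta G(\mathbf s_0+e_a)=x_0+\beta G(\mathbf s_0)-\sum_{t\ge0}\beta^{t+1}(x_t-x_{t+1})=\beta G(\mathbf s_0)+(1-\beta)\sum_{t\ge0}\beta^tx_t.$$

Subtracting the same identity for $b$ gives (7). ∎

Lebeda and Tětek (2023) track the effect of one extra item in a similar way for the Misra–Gries algorithm.

**Lemma 6.** *Assume (H) and (S). On the event that all heads of $C+a$ at $\mathbf l$ are at least the head of $b$,*

$$E\{Q(\mathbf l,C+a)-Q(\mathbf l,C+b)\mid\mathcal F(\mathbf l)\}\ge0.$$

*Proof.* The $m+1$ projects of $C+a+b$ all have levels at least $y_0\ge y_t$. So (S) applies to every $y_t$:

$$a_t\ne b_t\text{ and }x_t\ge y_t\quad\Longrightarrow\quad x_t\ge(1+\kappa)y_t.\tag{8}$$

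Put

$$r=(1-p)^{m-1},\qquad u=(1-\beta)\kappa,\qquad w=\frac{\beta pr}{1-\beta(1-p)r}.$$

Direct substitution gives

$$0\le w\le1,\qquad ru=(1-r)w,\qquad u-\beta[p+(1-p)w]=-w.\tag{9}$$

Define

$$\Phi_t=\begin{cases}uy_t,&x_t>y_t,\ b_t\notin A_t,\\-wy_t,&x_t>y_t,\ b_t\in A_t,\\0,&x_t=y_t,\\-y_t,&x_t<y_t.\end{cases}$$

Let $E_t$ denote expectation given the information of the reference run at time $t$. Given this information, the projects are still independent. We claim that

$$\Phi_t\le(1-\beta)(x_t-y_t)+\beta E_t\Phi_{t+1}.\tag{10}$$

If $y_t=0$, then $\Phi_t=\Phi_{t+1}=0$. The same is true if $x_t=y_t>0$, since the marks then coincide by (8). If $x_t<y_t$, then (10) follows from $\Phi_{t+1}\ge-y_t$. So assume that $x_t>y_t>0$. By (8), we have $(1-\beta)(x_t-y_t)\ge uy_t$.

*Case 1: $b_t\in A_t$.* Then $a_t\in A_t$ as well. With conditional probability at least $1-p$, the head of $a_t$ does not fall. In that case $x_{t+1}=x_t>y_{t+1}$, and so $\Phi_{t+1}\ge-wy_t$. In any case $\Phi_{t+1}\ge-y_t$. Thus

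$$E_t\Phi_{t+1}\ge-[p+(1-p)w]\,y_t,$$

and (10) follows from (9).

*Case 2: $b_t\notin A_t$.* Then $b_{t+1}=b_t$ and $x_{t+1}\ge y_{t+1}=y_t$. Let $C'$ consist of the $m-1$ highest ranked projects of $A_t\setminus\{a_t\}$, and note that $a_{t+1}\notin C'$.

Let $B$ be the event that no head in $C'$ falls at this step. It has conditional probability at least $r$. It is conditionally independent of $x_{t+1}$, which depends only on the past and on the next head of $a_t$.

If $x_{t+1}=y_t$, then $\Phi_{t+1}=0$. If $x_{t+1}>y_t$, then on $B$ the $m$ projects of $C'+a_{t+1}$ outrank $b_t$, so $\Phi_{t+1}=uy_t$, while off $B$ we have $\Phi_{t+1}\ge-wy_t$. Since $ru=(1-r)w$, it follows that $E_t\Phi_{t+1}\ge0$. This proves (10).

Iterating (10) and using boundedness, we see that the conditional expectation of (7) is at least $E\{\Phi_0\mid\mathcal F(\mathbf l)\}$. This is zero if $y_0=0$. Otherwise $x_0>y_0$ by (8), so $\Phi_0\ge-wy_0$. With conditional probability at least $r$, no head in $C$ falls between $\mathbf l$ and $\mathbf s_0$, and then $\Phi_0=uy_0$. By (9), the expectation is nonnegative. ∎

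**Theorem 3.** *The sets $L_1,\dots,L_n$ satisfy (S) if and only if every Gittins rule is optimal for every instance of P1′ that satisfies (H).*

*Proof.* Assume (S). As in Lemma 4, any action can be turned into any greedy set by replacements, each of which removes a project with smallest head. By Lemma 6, every greedy set therefore maximizes $E\{Q(\mathbf l,\cdot)\mid\mathcal F(\mathbf l)\}$, and the maximum is $E\{G(\mathbf l)\mid\mathcal F(\mathbf l)\}$. For any policy $\pi$, telescoping gives

$$EG(\mathbf 0)-V_2(\pi)=\sum_t\beta^tE\{G(\mathbf l(t))-Q(\mathbf l(t),A(t))\}.$$

Each term is nonnegative, and each is zero if $\pi$ is greedy. Lemma 1 now proves sufficiency.

Suppose that (S) fails. Then there are $a\ne b$, $x\in L_a$ and $y\in L_b$ with $y\le x<(1+\kappa)y$. There is also a set $C$ of $m-1$ further projects whose sets $L_i$ meet $[y,\infty)$.

Let each $i\in C+a$ pay a constant amount from $L_i\cap[y,\infty)$, equal to $x$ for $i=a$, during its first $\sigma_i$ operations, and zero afterwards. The $\sigma_i$ are independent and geometric on $\{1,2,\dots\}$ with parameter $p$. Let $b$ pay $y$ forever, and let all other projects pay zero. Let $\mathcal F_i(l)$ be generated by $Z_i(0),\dots,Z_i(l)$. Then $Z_i=v_i=Y_i$, and (H) holds. With ties broken against $b$, the Gittins rule begins with $C+a$.

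In (7) we have $y_t=y$ for all $t$, and $x_t=x$ for $t<\sigma_a$. If $\sigma_i>\sigma_a$ for all $i\in C$, the first mark then passes to $b$. Otherwise its value falls to zero. Therefore

$$\begin{aligned}E\{Q(\mathbf 0,C+a)-Q(\mathbf 0,C+b)\}&=(x-y)(1-E\beta^{\sigma_a})-y\,E\{\beta^{\sigma_a}(1-r^{\sigma_a})\}\\&=\frac{1-\beta}{1-\beta(1-p)}\,[x-(1+\kappa)y]<0.\end{aligned}$$

So it is strictly better to begin with $C+b$. ∎

At $p=1$ we have $1+\kappa=1/(1-\beta)$, the factor in (R1). The constant $\kappa$ is strictly increasing in $p$. Indeed, $1-(1-p)^{m-1}$ increases, and so does $p/[1-\beta(1-p)^m]$, whose denominator is concave and positive at zero.

At $p=1-\beta$, writing $\beta=e^{-2h}$, we obtain

$$\kappa=\frac{\sinh((m-1)h)}{\sinh((m+1)h)}<\frac{m-1}{m+1}.$$

Thus, for $p\le1-\beta$, separation by the factor $2m/(m+1)$ suffices however close $\beta$ is to one.

## 4 An application: Parallel queues without arrivals

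We return to the model in Section 4 of Pandelis and Teneketzis (1999). There are $N>m$ finite, nonempty queues, and each can use at most one server at a time. Customers in queue $j$ have holding cost $h_j>0$. Their service times have a common distribution with nondecreasing hazard rate, and all service times are independent. The expected discounted holding cost is to be minimized.

Let $S_j=E\beta^{\sigma_j}$, where $\sigma_j$ is a service time in queue $j$. By equations (23)–(26) of that paper, the envelope of queue $j$ equals

$$g_j=\frac{h_jS_j}{1-S_j}$$

until the queue empties. Afterwards it is zero. Assume that $g_1>\dots>g_N>0$, and put $g_j=0$ for $j>N$. The Gittins rule serves the queues exhaustively in this order.

**Corollary 2.** *(i) The rule is optimal for all such systems with indices $g_1,\dots,g_N$ if and only if*

$$g_{k+1}\le(1-\beta)\Big(g_k+\sum_{t\ge1}\beta^tg_{k+1+t(m-1)}\Big),\qquad m\le k<N.\tag{11}$$

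*(ii) If all hazard rates are at most $p$, the rule is optimal whenever $g_k\ge(1+\kappa)g_{k+1}$ for $m\le k<N$.*

*Proof.* (i) Take $c_j=(g_j,0,0,\dots)$. The pair $(k+1,g_{k+1})$ is contested exactly when $k\ge m$, and then $q=m-1$. Each owner has at most one positive job, so $W_q$ is attained by taking the jobs in decreasing order, $q$ at a time. With $d_0=x_a$ and $d_s=g_{k+1+s}$ for $s\ge1$, we get

$$W_q(D+x_a)-W_q(D)=\sum_{t\ge0}\beta^t(d_{tq}-d_{(t+1)q}).$$

The strongest instance of (5) has $x_a=g_k$, and it is (11).

Sufficiency now follows from Theorem 2. Necessity follows from Theorem 1, because unit service times and arbitrary queue lengths realize every nonincreasing instance with this profile.

(ii) An envelope can fall only at a service completion. Apply Theorem 3 with $L_j=\{0,g_j\}$. ∎

For example, let $g_j=N+1-j$. Condition (R1) requires $\beta\le1/N$, whereas (11) holds for every $N$ as soon as $(m-1)\beta\le(1-\beta)^2$. So the rule can be optimal for all queue lengths even when ratios of contested levels are arbitrarily close to one.

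## 5 Conclusions

For bounded rewards, condition (N) is the weakest condition on the levels that guarantees optimality of every Gittins rule with multiple plays. When each play lowers the level with conditional probability at most $p$, formula (1) gives the sharp separation factor for all $\beta$, $m$ and $p$.

Both converses concern classes of bandits. The rule may still be optimal for a particular instance that violates (N) or (S). Upper bounds on the durations can produce this, as in condition (R2) of Pandelis and Teneketzis (1999), which our results do not subsume. We do not know the exact condition when a profile and a bound $p<1$ are prescribed together.
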